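\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{Self-equitability and estimability single out\\ maximal mutual information for\\ stimulus--response relationships with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinney and Atwal recommended mutual information on two grounds: it is ``self-equitable'', and it can be estimated in the large data limit. For independent samples of a pair of variables, many other measures have both properties. Here we show that the two properties become decisive when a measure must apply to relationships that have memory and are probed by experiment. We consider stationary stimulus--response relationships with countably many stimulus letters, real responses, fading two-sided memory, and a law of large numbers. A measure is self-equitable if it is unchanged by lossless, local, possibly randomized recodings of stimulus and response. It is estimable if repeated trials with chosen stimuli determine it consistently throughout this class. We prove that a measure has both properties if and only if it is a left-continuous function of the maximal mutual information rate, that is, of Shannon capacity. No additivity, continuity or monotonicity is assumed. Moreover, an estimable measure that is self-equitable to within $\varepsilon$ lies within $\varepsilon$ of a function of this rate. For scatter plots sampled in an order chosen by the experimenter, the rate is the ordinary mutual information. Uniqueness fails for passively observed data.
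\end{abstract}

\section*{Introduction}

Kinney and Atwal \cite{KA} ask how the strength of a relationship can be quantified without favoring one functional form over another. Reshef et al.\ \cite{Reshef11} had named this goal ``equitability''. Kinney and Atwal showed that one formalization, based on $R^2$, cannot be met. They replaced it with self-equitability: a measure $D$ should satisfy $D[x;y]=D[f(x);y]$ whenever $x\leftrightarrow f(x)\leftrightarrow y$ is a Markov chain. Mutual information has this property, and it can be estimated given enough data. They concluded that it is a natural answer to the question.

This argument does not say why one should prefer mutual information to other self-equitable measures. Every measure obeying the Data Processing Inequality (DPI) is self-equitable. Examples include the maximal correlation, the $F$-informations discussed in the published version of \cite{KA}, the copula correlation \cite{Ding}, and the Hellinger correlation \cite{Geenens}. Uniqueness results have needed further structure, such as the assumption that the measure is a reduction in expected loss \cite{Jiao}.

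Much of the experimental use of mutual information takes place in a richer setting. An experimenter chooses a stimulus sequence, presents it to a system that has memory, records part of the response, and repeats \cite{Strong}. The object being scored is then the conditional law of the response given the stimulus.

Here we prove that, in this setting, self-equitability and estimability leave only one quantity. We work with the class of stationary relationships that have countably many stimulus letters, real responses, fading two-sided memory, and a law of large numbers. We require invariance under lossless local recodings, which may be randomized, and consistent estimation on the whole class. The measures meeting both requirements are exactly the left-continuous functions of the maximal mutual information rate (Theorem \ref{main}). Approximate invariance forces approximate agreement with a function of this rate (Theorem \ref{stable}).

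Both results rest on a coding theorem (Theorem \ref{imitate}): a relationship in the class can be losslessly recoded so as to imitate another, in any given finite experiment, exactly when it carries at least as much information. After proving these theorems we return to scatter plots, and then give examples showing where uniqueness ends.

The model for our result is the theorem of Ornstein and Weiss \cite{OW}, sharpened by Gutman and Hochman \cite{GH}, that entropy is the only finitely observable isomorphism invariant of finite-valued ergodic processes. The idea that mutual imitation defeats estimation is theirs. To produce imitations of relationships we use Shannon's coding theorem \cite{Shannon} and the reverse Shannon theorem of Bennett et al.\ \cite{BSST}, in forms that we prove below.

\section*{Relationships with memory}

Let $\N=\{0,1,\dots\}$, $[k]=\{0,\dots,k-1\}$ and $\Omega_k=[k]^\Z$, the last with its product topology. A stimulus is a sequence $x\in\Omega=\bigcup_k\Omega_k$, and a response is a sequence $y\in\R^\Z$. We write $(Tx)_t=x_{t+1}$ for the shift and $\|P-Q\|=\sup_A|P(A)-Q(A)|$ for total variation distance. Logarithms are in base 2. A \emph{test} is a measurable function $\varphi:\R^\Z\to[0,1]$ of finitely many coordinates.

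\begin{definition}
A \textbf{relationship} $W$ assigns to each stimulus $x$ a law $W_x$ for the response, subject to three conditions.
\begin{itemize}
\item \emph{Stationarity.} If $y\sim W_x$ then $Ty\sim W_{Tx}$.
\item \emph{Fading memory.} For all $k$ and $n$, the law $W_x^n$ of $y_{[-n,n]}$ is continuous in total variation as a function of $x\in\Omega_k$.
\item \emph{Reproducibility.} For all $k$ and all tests $\varphi$,
\begin{equation}\label{repro}
\sigma_L=\sup_{x\in\Omega_k}\ \sup_{w\in[0,1]^L}\ \E_x\left|\frac1L\sum_{t=1}^L w_t\big(\varphi(T^ty)-\E_x\varphi(T^ty)\big)\right|\longrightarrow0
\quad\text{as } L\to\infty .
\end{equation}
\end{itemize}
The set of relationships is denoted $\Rel$.
\end{definition}

Reproducibility says that long time averages come out the same when a stimulus is repeated. It holds whenever correlations between distant parts of the response tend to zero uniformly on each $\Omega_k$. For example,
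\[
y_t=f(x_{t-m},\dots,x_{t+m})+\eta_t
\]
is a relationship for every function $f$ and every stationary mixing noise $\eta$ independent of the stimulus. Since $\Omega_k$ is compact, memory always fades uniformly on it. We do not require the response to depend only on the past.

We give $\Rel$ the topology defined by the distances
\[
d_{k,n}(W,V)=\sup_{x\in\Omega_k}\|W_x^n-V_x^n\| .
\]

\begin{lemma}\label{complete}
$\Rel$ is completely metrizable.
\end{lemma}

\begin{proof}
The assignments satisfying the first two conditions are complete for the metric $\sum_n2^{-n}d_{n,n}$. Indeed, along a Cauchy sequence the window laws converge uniformly on each $\Omega_k$, and the limits are consistent, stationary and continuous. By Alexandrov's theorem it suffices to show that reproducibility is a $G_\delta$ condition in this space.

Call a test simple if it takes rational values and is constant on the cells of a finite grid with rational boundaries. There are countably many simple tests. The set $\{W^n_x:x\in\Omega_k\}$ is compact in total variation. Approximating a test $\varphi$ in $L^1$ of the members of a finite net, we find a simple $\varphi'$ with $\sup_{x\in\Omega_k}\E_x|\varphi-\varphi'|$ as small as we like. So Eq.\ \ref{repro} need only be checked for simple tests.

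For fixed $k$ and $\varphi$, the sequence $L\sigma_L$ is subadditive, so $\lim\sigma_L=\inf\sigma_L$. Each $\sigma_L$ is continuous in $W$. Hence $\{\inf_L\sigma_L=0\}$ is a $G_\delta$ set.
\end{proof}

\begin{definition}
Let $u$ and $u'$ be independent sequences of independent uniform variables on $[0,1]$. A \textbf{stimulus processor} $K$ turns $x$ into the stimulus $z_t=\kappa(T^tx,T^tu)$. Here $\kappa$ is measurable and $\N$-valued, and for $x$ in any one $\Omega_k$ it is bounded and depends on a fixed finite set of coordinates of $(x,u)$. A \textbf{response processor} $G$ turns $y$ into $y'_t=\gamma(T^ty,T^tu')$, where $\gamma$ is a measurable real function of finitely many coordinates. We write $GWK$ for the composition
\[
x\xrightarrow{\ K\ }z\xrightarrow{\ W\ }y\xrightarrow{\ G\ }y' .
\]
\end{definition}

The two processors share no randomness and no origin of time.

\begin{lemma}\label{closed}
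If $W$ is a relationship, so is $GWK$.
\end{lemma}

\begin{proof}
Stationarity is clear. If two stimuli in $\Omega_k$ agree on a long central window, so do their images under $K$ with the same $u$. These images lie in a fixed $\Omega_{k'}$, so memory fades.

Consider a weighted average of $\varphi(T^ty')$ as in Eq.\ \ref{repro}. Given $y$, its terms have a finite range of dependence. It is therefore within $O(L^{-1/2})$, in mean, of the same average of $\psi(T^ty)$, where $\psi(y)=\E[\varphi(y')|y]$ is a test. Given $z$, reproducibility of $W$ replaces this, up to $o(1)$, by the average of $a(T^tz)$, where $a(z)=\E_z\psi(y)$. The function $a$ is continuous on $\Omega_{k'}$, hence a uniform limit of functions of finitely many coordinates. For such a function the terms again have a finite range of dependence given $x$, so their average concentrates. All these bounds are uniform in $x\in\Omega_k$ and $w$.
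\end{proof}

\section*{Mutual information}

A \emph{block stimulus} of length $L$ is obtained by filling the intervals $[iL+1,(i+1)L]$, $i\in\Z$, with independent copies of a random word in $[k]^L$, for some $k$. The \emph{maximal mutual information rate}, or capacity, of $W$ is
\begin{equation}\label{cap}
C[W]=\sup\ \frac1L\,I[x_{[1,L]};y_{[1,L]}]\ \in[0,\infty],
\end{equation}
where the supremum is over all $L$ and all block stimuli of length $L$.

Mutual information is the supremum of its values on finite rational grids \cite{Gray}. In particular it is lower semicontinuous in total variation.

\begin{lemma}\label{dpi}
$C$ is lower semicontinuous on $\Rel$, and $C[GWK]\le C[W]$ for all processors.
\end{lemma}

\begin{proof}
Each term in Eq.\ \ref{cap} is lower semicontinuous in $W$, and so is their supremum.

Feed $GWK$ a block stimulus $x$ of length $L$, and put $I_0=I[x_{[1,L]};y'_{[1,L]}]$. Then $I[x_{[1,L]};y_{[-n,n]}]\ge I_0$ for some $n$. Form $(\tilde x,\tilde z)$ by concatenating independent copies of $(x,z)_{[1,jL]}$, and let $\tilde y\sim W_{\tilde z}$.

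Fix $\varepsilon>0$ and consider the $j$ words of length $L$ in $\tilde x_{[1,jL]}$. For a word far from both ends, fading memory makes the joint law of the word and the nearby window of $\tilde y$ close to that of $(x_{[1,L]},y_{[-n,n]})$. So all but $j_0$ of the words share at least $I_0-\varepsilon$ bits with $\tilde y_{[1,jL]}$, where $j_0$ does not depend on $j$. The words are independent, and $\tilde x_{[1,jL]}\leftrightarrow\tilde z_{[1,jL]}\leftrightarrow\tilde y$ is a Markov chain. Therefore
\[
jL\,C[W]\ge I[\tilde z_{[1,jL]};\tilde y_{[1,jL]}]\ge I[\tilde x_{[1,jL]};\tilde y_{[1,jL]}]\ge(j-j_0)(I_0-\varepsilon).
\]
Letting $j\to\infty$ and then $\varepsilon\to0$ gives $C[W]\ge I_0/L$.
\end{proof}

\section*{Self-equitability and estimability}

A \emph{dependence measure} is any function $D:\Rel\to[0,1]$. The choice of range loses nothing, since $[-\infty,\infty]$ can be mapped homeomorphically onto it.

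\begin{definition}
A stimulus processor is \textbf{lossless} if every original stimulus remains available: there is a map $\alpha:\N\to\N$ such that the input $(\alpha(z_t))_{t\in\Z}$ always produces $z$. A response processor is \textbf{lossless} if some deterministic response processor $f$ always recovers $y=f(y')$. When both are lossless we call $GWK$ a \textbf{recoding} of $W$. A dependence measure is \textbf{self-equitable} if it gives every recoding of $W$ the score $D[W]$.
\end{definition}

On the response side this is the condition of Kinney and Atwal for the chain $x\leftrightarrow f(y')\leftrightarrow y'$. On the stimulus side, for deterministic $K$, it is the counterpart of their condition for the chain $x\leftrightarrow K(x)\leftrightarrow y$. We also allow $K$ to be random, and the proof uses this. The added requirement is that a relationship keeps its score when its stimuli are supplemented by lotteries that the experimenter could already have run. Gao et al.\ \cite{Gao} impose a requirement of the same kind.

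We say that $D$ satisfies DPI if $D[GWK]\le D[W]$ for all processors. As in \cite{KA}, DPI implies self-equitability, because $\alpha$ and $f$ turn a recoding back into $W$. In particular, recoding does not change $C$.

\begin{definition}
In a \textbf{trial} one chooses a stimulus $x$ and observes a finite window of a fresh response $y\sim W_x$. An \textbf{experiment} consists of at most $b$ trials, with stimuli in $\Omega_b$ and windows in $[-b,b]$, for some fixed $b$. Stimuli may be chosen randomly and adaptively. The experiment returns a number in $[0,1]$, by any measurable rule. A dependence measure is \textbf{estimable} if there is a sequence of experiments whose results converge in probability to $D[W]$ for every $W\in\Rel$.
\end{definition}

No rate of convergence is demanded. Estimation from one recording of growing length is a special case.

\begin{theorem}\label{main}
A dependence measure on $\Rel$ is self-equitable and estimable if and only if
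\[
D[W]=g(C[W])
\]
for a left-continuous function $g:[0,\infty]\to[0,1]$. Such a measure satisfies DPI if and only if $g$ is nondecreasing.
\end{theorem}

The next statement assumes no equitability at all.

\begin{theorem}\label{stable}
For every estimable dependence measure $D$ on $\Rel$ there is a function $g$ with the following property: every $W\in\Rel$ has recodings whose scores converge to $g(C[W])$. In particular, if no recoding changes $D$ by more than $\varepsilon$, then $|D[W]-g(C[W])|\le\varepsilon$ for all $W\in\Rel$.
\end{theorem}

Both theorems come from the following description of what recoding can achieve.

\begin{theorem}\label{imitate}
Let $W,V\in\Rel$. Then $V$ is a limit of recodings of $W$ if and only if $C[V]\le C[W]$.
\end{theorem}

\section*{Equally informative relationships imitate one another}

We prove a quantitative form of Theorem \ref{imitate}.

\begin{proposition}
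Let $W,V\in\Rel$, let $k,n\ge1$, and let $0<\varepsilon<1$. If
\begin{equation}\label{hyp}
C[W]>(1-\varepsilon)\min(C[V],\log k),
\end{equation}
then some recoding $W'$ of $W$ satisfies $d_{k,n}(W',V)\le6\varepsilon$.
\end{proposition}

The proof has three parts. We first build an imitation in which the two ends share a clock. We then send the clock through $W$ itself. Finally we make the processors lossless.

\subsection*{Imitation with a shared clock}

A \emph{block code} of length $P$ consists of a map $e:[k]^P\to[k']^P$ and a Markov kernel $\Gamma$ from $\R^P$ to $\R^P$. To use it, cut $\Z$ into blocks of length $P$ with a uniformly random phase known at both ends. Apply $e$ to each block of $x\in\Omega_k$, present the result to $W$, and apply $\Gamma$ independently to each block of the response. Write $B_x$ for the law of the output, averaged over the phase. Although $B$ need not be reproducible, $d_{k,n}(B,V)$ is well defined.

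\begin{lemma}\label{block}
Under Eq.\ \ref{hyp}, some block code satisfies $d_{k,n}(B,V)\le5\varepsilon$.
\end{lemma}

\begin{proof}
Put $c=\min(C[V],\log k)$. Choose $c'>c$ and $R$ with $(1-\varepsilon)c'<R<C[W]$. In Steps 2 and 3 the two ends also share random seeds, which Step 4 removes.

\medskip\noindent\emph{Step 1: a memoryless substitute for $V$.}
Choose $m\ge n$ so that $\|V^n_x-V^n_{x'}\|\le\varepsilon$ whenever $x,x'\in\Omega_k$ agree on $[-m,m]$. Take an integer $M\ge2m/\varepsilon$. Let $\nu$ be a law for the letters outside $[1,M]$, with values in $[k]$. For $a\in[k]^M$, let $U^\nu_a$ be the law of $y_{[1,M]}$ under $V$ when $x_{[1,M]}=a$ and the remaining letters are drawn from $\nu$. The kernels $U^\nu$ form a convex set.

Let $I(\mu,U)$ be the mutual information across the kernel $U$ when its input has law $\mu$. Given $\mu$, we may fill the surroundings with independent words of law $\mu$. Eq.\ \ref{cap} then gives $\inf_\nu I(\mu,U^\nu)\le Mc$. The function $I(\mu,U)$ is concave and continuous in $\mu$ on a compact simplex, and convex in $U$. Under these conditions Fan's minimax theorem \cite{Fan} permits the exchange
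\[
\inf_\nu\max_\mu I(\mu,U^\nu)=\max_\mu\inf_\nu I(\mu,U^\nu)\le Mc .
\]
Fix $U=U^\nu$ with $\max_\mu I(\mu,U)<Mc'$. Let $Q$ be its output law for a maximizing $\mu$. The optimality condition for capacity \cite{Kemperman} states that $\KL(U_a\|Q)\le\max_\mu I(\mu,U)$ for every $a$.

There are finitely many densities $dU_a/dQ$. Choose a finite partition of $\R^M$ such that averaging these densities over its cells changes each $U_a$ by at most $\varepsilon$. Let $\bar U_a$ and $\bar Q$ be the laws of the cell under $U_a$ and $Q$. Then $\KL(\bar U_a\|\bar Q)<Mc'$. Drawing a cell from $\bar U_a$, and then a point from $Q$ conditioned on that cell, reproduces $U_a$ to within $\varepsilon$.

\medskip\noindent\emph{Step 2: describing the response by an index.}
Consider a block of length $L$, a large multiple of $M$, and divide it into words of length $M$. We imitate the responses to the first $\ell=\lfloor(1-\varepsilon)L/M\rfloor$ words $\mathbf a=(a_1,\dots,a_\ell)$, and output zeros on the rest. Put
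\[
U_{\mathbf a}=\bar U_{a_1}\otimes\dots\otimes\bar U_{a_\ell},\qquad
Q_*=\bar Q^{\otimes\ell},\qquad \tau=2^{\ell Mc'},\qquad J=\lceil2^{RL}\rceil .
\]
By Chebyshev's inequality, the event $U_{\mathbf a}/Q_*>\tau$ has $U_{\mathbf a}$-probability $o(1)$ as $L\to\infty$, uniformly in $\mathbf a$.

The two ends share a list of $J$ independent samples from $Q_*$. The encoder accepts an entry $b$ with probability $\min\{1,U_{\mathbf a}(b)/(\tau Q_*(b))\}$. It selects the first accepted index, or the index 1 if there is none. Each entry is accepted with probability $(1-o(1))/\tau$, and $J/\tau\to\infty$, so some entry is accepted with probability $1-o(1)$. An accepted entry has law proportional to $\min(U_{\mathbf a},\tau Q_*)$. The law of the selected entry is thus within $o(1)$ of $U_{\mathbf a}$, uniformly in $\mathbf a$.

A decoder that learns the index reads off $\ell$ cells, and privately draws a point from each as in Step 1.

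\medskip\noindent\emph{Step 3: sending the index through $W$.}
Since $R<C[W]$, there are a block stimulus $z$ of some length $L_0$, with word law $\pi$ on $[k']^{L_0}$, and a finite partition of $\R^{L_0}$, such that
\[
I[z^{(1)};y^{(1)}]>R'L_0\qquad\text{for some }R'>R .
\]
Here $z^{(i)}$ is the $i$th word of $z$, and $y^{(i)}$ is the cell containing the response on the same interval. Let $p(a,b)$ be their joint law, and put $\iota(a,b)=\log\frac{p(a,b)}{p(a)p(b)}$.

Take $L$ divisible by $L_0$. For each block of length $L$, the two ends share a fresh codebook of $J$ independent codewords drawn from $\pi^{\otimes L/L_0}$. The encoder sends the codeword with the selected index. The decoder gives a codeword $(a^{(i)})$ the score $\sum_i\iota(a^{(i)},y^{(i)})$. It chooses the first index scoring at least $R'L$, or the index 1 if there is none.

The codebooks are independent of the selected indices. Hence, whatever $x$ is, the transmitted sequence is a block stimulus with word law $\pi$. The unused codewords are independent of the response.

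Consider the average over $i$ of $1\{z^{(i)}=a\}1\{y^{(i)}=b\}$. Given $z$, the first factor is a weight as in Eq.\ \ref{repro}, so this average is within $o(1)$ of its conditional mean. The conditional mean converges to $p(a,b)$ by the ergodic theorem for the independent words of $z$. The transmitted codeword therefore scores at least $R'L$ with probability $1-o(1)$.

An unused codeword has $\E[2^{\mathrm{score}}|y]=1$. So the probability that any unused codeword scores at least $R'L$ is at most $J2^{-R'L}=o(1)$. Thus a given block is decoded correctly with probability $1-o(1)$, uniformly in $x$.

Now use a uniformly random phase modulo $L$. Except with probability $\varepsilon+2m/M+o(1)$, the interval $[-m,m]$ lies inside one imitated word. For such a phase, the output law on that word is within $\varepsilon+o(1)$ of the appropriate $U_a$. The marginal of $U_a$ on $[-n,n]$ is within $\varepsilon$ of $V_x^n$, by the choice of $m$. The total error is at most $4\varepsilon+o(1)$. Fix $L$ so that it is at most $9\varepsilon/2$ for all $x\in\Omega_k$.

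\medskip\noindent\emph{Step 4: replacing the seeds by a table.}
Let the seed $r_i$ of block $i$ consist of its list, its map from $\mathbf a$ to the selected index, and its codebook. (The map is fixed by drawing the encoder's acceptance variables in advance.) The seeds are independent, identically distributed, and take finitely many values.

Given $x$, the phase and all the seeds, the encoder is deterministic. By fading memory there is a $j$ such that altering the seeds $r_i$ with $|i|>j$ changes the output law on $[-n,n]$ by at most $\varepsilon/4$, uniformly in $x$ and the phase.

By the law of large numbers, there is a fixed cyclic table $(r_1,\dots,r_N)$ whose patterns of length $2j+1$ have empirical law within $\varepsilon/4$ of the product law. Use this table periodically. The result is a block code of length $P=NL$. A uniform phase modulo $P$ consists of a uniform phase modulo $L$ and an independent uniform rotation of the table. The output law on $[-n,n]$ has therefore changed by at most $\varepsilon/2$, for every $x$.
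\end{proof}

\subsection*{Sending the clock}

A single processor can keep time by itself. Given a period $q$ and a small $p>0$, mark the sites with $u_t<p$. Let the reading at $t$ be the time since the last mark, modulo $q$, or zero if there is no mark within distance $p^{-2}$ to the left. As $p\to0$, the readings on any fixed window converge in total variation to $(t-\Theta)\bmod q$, with $\Theta$ uniform. We call this a \emph{local clock}.

The difficulty is to tell the other processor the time, using a signal that no stimulus can counterfeit.

\begin{lemma}\label{sync}
Suppose $C[W]>0$. For every block code and every $\delta>0$ there are processors $G,K$ with $d_{k,n}(GWK,B)\le5\delta$.
\end{lemma}

\begin{proof}
\emph{The pulse.} Since $C[W]>0$, the law $W_z$ depends on $z$. Enlarging $k'$ if necessary, we find an event $A$, depending on finitely many coordinates, such that $a(z)=W_z(A)$ has a maximum $a^*$ on $\Omega_{k'}$ exceeding its value $a_0$ at the zero sequence. Put $\Delta=a^*-a_0$, and fix an integer $h\ge1/\delta$.

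By continuity there is a $v\in\Omega_{k'}$, vanishing outside some interval $[-\rho,\rho]$, with $a(v)>a^*-\Delta/(2h)$. Choose a threshold $\lambda$, different from all the numbers $a(T^sv)$, with
\[
a^*-\frac{\Delta}{2h}<\lambda<a(v).
\]
As $|s|\to\infty$ we have $a(T^sv)\to a_0<\lambda$. So there is a $\beta$ with $0<\beta\le\Delta/(8h)$ and $|a(T^sv)-\lambda|\ge2\beta$ for all $s$. Choose $m$ so that $a$ varies by at most $\beta$ among stimuli agreeing on $[-m,m]$. The set
\[
F=\{s:a(T^sv)>\lambda\}
\]
contains $0$ and lies in $[-\rho-m,\rho+m]$. Put $\rho'=\rho+2m$.

\medskip\noindent\emph{The encoder.} Let $q>4\rho'$ be a large multiple of $P$, and let $\Theta$ be uniform modulo $hq$. We describe the case $\Theta=0$; the other cases are translates. Apply $e$ blockwise. Then overwrite each interval $[ihq,ihq+q]$ with zeros. Finally, overwrite each interval $[iq-\rho',iq+\rho']$ with $v_{[-\rho',\rho']}$. Call the result $z$.

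Consider the average of $a(T^{s+iq}z)$ over any $h$ consecutive values of $i$. If $s\equiv s_0\pmod q$ with $|s_0|\le\rho+m$, every term is within $\beta$ of $a(T^{s_0}v)$. For any other $s$, one of the $h$ sequences $T^{s+iq}z$ vanishes on $[-m,m]$. The average is then at most
\[
a^*-\frac{\Delta-\beta}{h}\le\lambda-\frac{\Delta}{2h}+\beta\le\lambda-\beta .
\]
Thus, \emph{for every stimulus $x$}, the average is at least $\lambda+\beta$ when $s\in\Theta+F+q\Z$, and at most $\lambda-\beta$ otherwise.

Choose $m'$ so that agreement of two stimuli in $\Omega_{k'}$ on $[-m',m']$ puts their laws $W_z^{n+P}$ within $\delta$. The probability over $\Theta$ that $[-m',m']$ contains an overwritten site is at most $1/h+O(1/q)$. Fix $q$ so that this is at most $2\delta$. A decoder that was told $\Theta$ would then reproduce $B_x^n$ to within $3\delta$.

\medskip\noindent\emph{The decoder.} For a large multiple $H$ of $h$, put
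\[
S(s)=\frac1H\sum_{i=1}^H1_A(T^{s+iq}y).
\]
Apply Eq.\ \ref{repro} with weights supported on an arithmetic progression. This gives $\E_z|S(s)-\E_zS(s)|\le q\sigma_{Hq}$, uniformly in $z$ and $s$. We can therefore fix $H$ so that, with probability at least $1-\delta$,
\begin{equation}\label{comb}
S(s)>\lambda\iff s\in\Theta+F+q\Z\qquad\text{for all }|s|\le n+q .
\end{equation}
The nonempty set $F$ lies in an arc of $\Z/q\Z$ shorter than $q/2$, so its $q$ translates are distinct.

At time $t$, the processor $G$ computes $S(t+1),\dots,S(t+q)$ and looks for the matching translate of $F$. If there is none it outputs zero. Otherwise it has a value for $\Theta$ modulo $P$. It applies $\Gamma$ to the block containing $t$, using the private seed $u'$ at the first site of that block, and outputs the coordinate at $t$. This is a response processor. When Eq.\ \ref{comb} holds, its output on $[-n,n]$ is that of the decoder that was told $\Theta$. The error is now at most $4\delta$.

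\medskip\noindent\emph{Removing the global phase.} The letter $z_t$ is a function of $x_{[t-P,t+P]}$ and $(t-\Theta)\bmod hq$. Replace the latter by a local clock of period $hq$, and extend the encoder to all of $\Omega$ by first replacing $x_t$ with $\min(x_t,k-1)$. This gives a stimulus processor $K$. The processor $G$ is already fixed and reads a finite window. By fading memory, the replacement costs at most $\delta$ when $p$ is small.
\end{proof}

\subsection*{Making the imitation lossless}

\begin{lemma}\label{lossless}
For all processors $G,K$ and all $\delta>0$ there are lossless processors $G',K'$ with $d_{k,n}(G'WK',GWK)\le\delta$.
\end{lemma}

\begin{proof}
At sites with $x_t\ge k$, let $K'$ output $x_t-k$. At other sites let it output what $K$ outputs on the stimulus $(\min(x_s,k-1))_{s\in\Z}$. Then $K'$ agrees with $K$ on $\Omega_k$, and it is lossless with $\alpha(z)=z+k$.

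The laws of $y'_0$ under $GWK$, for $x\in\Omega_k$, form a separable set in total variation. They are therefore all absolutely continuous with respect to one probability measure. Let $E\subset\R$ be an uncountable Borel null set for that measure. Such a set exists because $\R$ contains uncountably many disjoint uncountable Borel sets.

Split off from $u'$ an independent uniform sequence $u''$. Mark $t$ if $u''_t<p$, or if none of $u''_{t+1},\dots,u''_{t+m}$ is below $p$. Every interval $[t,t+m]$ then contains a mark. A given site is marked with probability at most $p+(1-p)^m$. Choose $p$ and $m$ to make this less than $\delta/(2n+1)$.

Let $\chi:\R^{m+1}\to E$ be a Borel isomorphism. At a marked site, $G'$ outputs $\chi(y_{[t-m,t]})$. At an unmarked site it outputs $y'_t$, except that a value in $E$ is replaced by a fixed point outside $E$. For $x\in\Omega_k$, this alters the window $[-n,n]$ with probability at most $\delta$. To recover $y_t$, find the first site in $[t,t+m]$ whose output lies in $E$, and invert $\chi$. So $G'$ is lossless.
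\end{proof}

Eq.\ \ref{hyp} implies $C[W]>0$. Lemmas \ref{block}, \ref{sync} and \ref{lossless}, with $\delta=\varepsilon/6$, therefore prove the Proposition.

\begin{proof}[Proof of Theorem \ref{imitate}]
Necessity follows from Lemma \ref{dpi}. Suppose that $C[V]\le C[W]$. If $C[W]>0$, Eq.\ \ref{hyp} holds for all $k$ and $\varepsilon$, and the Proposition applies.

It remains to treat $C[V]=0$. In Step 1 above, take $\mu$ uniform and fill the surroundings with independent uniform words. Then $I(\mu,U^\nu)=0$, so $U^\nu_a$ does not depend on $a$. Hence $\|V_x^n-V_{x'}^n\|\le2\varepsilon$ for all $x,x'\in\Omega_k$. Since $k,n,\varepsilon$ are arbitrary, $V_x$ is one fixed stationary law. Let $G$ ignore its input and use a local clock to write consecutive independent blocks of length $M$ drawn from this law. As $p\to0$, the error on $[-n,n]$ is at most $2n/M+o(1)$. Take $M$ large and apply Lemma \ref{lossless}.
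\end{proof}

\section*{No other self-equitable measure can be estimated}

We use Baire's theorem in the following form \cite{Oxtoby}: a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity.

\begin{proof}[Proof of Theorem \ref{stable}]
Consider an experiment with bound $b$. Replacing $W$ by $V$ one trial at a time shows that its expected result changes by at most $b\,d_{b,b}(W,V)$. The expected result is thus continuous on $\Rel$. By bounded convergence, an estimable $D$ is a pointwise limit of continuous functions.

For $c\in[0,\infty]$, let $\Rel_c=\{V\in\Rel:C[V]\le c\}$. This set is nonempty. By Lemmas \ref{complete} and \ref{dpi} it is closed in $\Rel$ and completely metrizable. So the restriction of $D$ to $\Rel_c$ is continuous at some point $V_c$. Define
\[
g(c)=D[V_c].
\]
Suppose $C[W]=c$. By Theorem \ref{imitate}, some sequence of recodings of $W$ converges to $V_c$. These recodings lie in $\Rel_c$, so their scores converge to $g(c)$.
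\end{proof}

In the next proof we use one fact established in the following section. There are relationships $W^{(c)}$, for $c\in[0,\infty]$, with $C[W^{(c)}]=c$, such that $W^{(c')}$ is obtained from $W^{(c)}$ by a response processor whenever $c'\le c$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $D$ be self-equitable and estimable. Theorem \ref{stable} gives $D=g(C)$. To prove left-continuity, fix $c\in(0,\infty]$ and $\delta>0$. Choose $k,n$ and $\varepsilon\in(0,1)$ so that $|D[V]-g(c)|<\delta$ for all $V\in\Rel_c$ with $d_{k,n}(V,V_c)\le6\varepsilon$. Suppose that
\[
(1-\varepsilon)\min(c,\log k)<c'\le c .
\]
The Proposition supplies a recoding of $W^{(c')}$ in this neighborhood of $V_c$. Hence $|g(c')-g(c)|<\delta$.

Conversely, let $g$ be left-continuous. Lemma \ref{dpi} shows that $g(C)$ is self-equitable. To estimate it, note that the joint law in Eq.\ \ref{cap} depends continuously on the word law, by fading memory. We may therefore restrict the supremum to rational word laws and bin the response on finite rational grids. This gives $C=\sup_jC_j$ for a countable list of quantities $C_j$. Each is a constant multiple of the mutual information of a finite table, and each trial with the corresponding block stimulus gives an independent sample from that table.

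Mutual information is uniformly continuous on tables of a fixed size. A number of trials not depending on $W$ therefore gives an estimate $\hat C_j$ within $1/N$ of $C_j$, with probability at least $1-N^{-3}$. In the $N$th experiment do this for all $j\le N$, and put
\[
\hat C=\max\Big\{0,\ \max_{j\le N}\hat C_j-\frac1N\Big\}.
\]
With probability at least $1-N^{-2}$ we have $\max_{j\le N}C_j-2/N\le\hat C\le C$. Almost surely, then, $\hat C$ converges to $C$ and eventually does not exceed it. Left-continuity gives $g(\hat C)\to g(C)$.

Finally, if $g$ is nondecreasing then $g(C)$ satisfies DPI by Lemma \ref{dpi}. The converse follows by applying DPI to the relationships $W^{(c)}$.
\end{proof}

\section*{Scatter plots}

We now return to the setting of \cite{KA}, a pair of real variables $(X,Y)$ with joint law $p$. To regard $p$ as a relationship, we let the experimenter control the \emph{order} in which values of $X$ are presented, while their histogram stays fixed. The stimulus is a list of instructions for stratified sampling.

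Write $X$ as its quantile function applied to a uniform variable $\omega\in[0,1]$. Let the positive integers name all permutations of all the sets $\{1,\dots,q\}$, and let the letter $0$ mean ``no instruction''. A letter $x_t$ naming a permutation $\pi$ of $\{1,\dots,q\}$ is obeyed if the next $q-1$ letters are zero. In that case, for $1\le i\le q$, we draw $\omega_{t+i-1}$ uniformly from the $\pi(i)$th of $q$ equal subintervals of $[0,1]$. Obeyed instructions cannot overlap. All other $\omega_t$ are uniform on $[0,1]$. Finally $y_t$ is drawn from $p(y|\omega_t)$. All draws use independent randomness.

Given $x\in\Omega_k$, the $y_t$ are independent, and the law of each depends on a bounded window of $x$. So this defines a relationship $W[p]$.

\begin{lemma}\label{scatter}
For every joint law $p$ on $\R^2$, the relationship $W[p]$ has $C=I[X;Y]$.
\end{lemma}

\begin{proof}
Let $\zeta(\omega)=\KL(p(\cdot|\omega)\|p_Y)$, so that $\int_0^1\zeta=I[X;Y]$. Take a block stimulus of length $L$. The average of the laws of $\omega_1,\dots,\omega_L$ equals the average over $[1,jL]$ for every $j$. Each complete instruction contributes exactly the uniform law, so this average is within $O(1/j)$ of uniform. It is therefore uniform. Conditional independence and convexity of relative entropy now give
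\[
I[x_{[1,L]};y_{[1,L]}]\le\sum_{t=1}^L\E\,\KL\big(\mathrm{law}(y_t|x)\,\|\,p_Y\big)\le\sum_{t=1}^L\E\,\zeta(\omega_t)=L\,I[X;Y].
\]

For the reverse inequality, fix $r$ and let $q$ be a large multiple of $r$. Use blocks consisting of a uniformly random permutation of $\{1,\dots,q\}$ followed by $q-1$ zeros. Let $b_t$ record which of $r$ equal subintervals contains $\omega_t$. The word $b_{[1,q]}$ is determined by $x_{[1,q]}$ and is uniform among balanced words. Its entropy is $q\log r-o(q)$. Its conditional entropy given $y_{[1,q]}$ is at most $qH[b_1|y_1]$. Hence $C\ge I[b_1;y_1]$. As $r\to\infty$ along powers of two, this tends to $I[\omega;Y]=I[X;Y]$.
\end{proof}

In particular, standard Gaussian pairs with correlation $\sqrt{1-2^{-2c}}$ give the relationships $W^{(c)}$ used above. Rescaling the response and adding Gaussian noise lowers $c$ to any smaller value.

Theorem \ref{main} and Lemma \ref{scatter} have the following consequence.

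\begin{corollary}
Let $D_0$ assign a score in $[0,1]$ to every joint law on $\R^2$. There is a self-equitable, estimable measure on $\Rel$ that gives each $W[p]$ the score $D_0[p]$ if and only if $D_0$ is a left-continuous function of $I[X;Y]$.
\end{corollary}

\section*{Toy examples}

Consider three scatter plots, each carrying one bit. In the first, $Y=X$ is uniform on two points. In the second, $Y=X$ takes three values and has entropy one bit. The third is Gaussian with squared correlation $3/4$. Their $\chi^2$-informations are $1$, $2$ and $3$, and their squared maximal correlations are $1$, $1$ and $3/4$. When $Y=X$ has probabilities $p_i$, the total variation distance from the product of the marginals is $1-\sum p_i^2$, and the Hellinger affinity is $\sum p_i^{3/2}$. Both distinguish the first plot from the second. By the Corollary, none of these four quantities extends to a self-equitable, estimable measure on $\Rel$.

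The failure can be large. A pair $Y=X$ with very small positive entropy has maximal correlation $1$, while a Gaussian pair with the same information has maximal correlation near $0$. By Theorem \ref{stable}, no estimable extension of maximal correlation is self-equitable to within any $\varepsilon<1/2$.

Estimability cannot be dropped from Theorem \ref{main}. Let $D[W]=1$ if some two stimuli produce mutually singular laws on some finite window, and $D[W]=0$ otherwise. This measure satisfies DPI, since processing cannot create such a pair. It separates the first plot above from the third, and so it is not estimable.

Nor can one drop control of the stimulus. Suppose that a stationary pair of processes is observed passively, in repeated recordings, and that scores are assigned to its joint law. The maximal correlation between the two whole processes satisfies DPI. It is a countable supremum of lower semicontinuous functions of finite tables, so it can be estimated from lower confidence bounds for those functions. For independent draws from $p$ it equals the maximal correlation of $p$ \cite{Witsenhausen}, which is not a function of mutual information.

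\section*{Discussion}

The impossibility result of Kinney and Atwal was criticized on two grounds. Murrell et al.\ \cite{Murrell} observed that it relies on a noise model in which $R^2$ is not identifiable. Reshef et al.\ \cite{Reshef20} added that it concerns only perfect equitability, whereas approximate equitability is what one seeks in practice. Our results concern self-equitability and involve no decomposition into signal and noise. Theorem \ref{stable} also covers the approximate case. An estimable measure on $\Rel$ can depart from the functions of $C$ only by as much as it departs from self-equitability.

Capacity was proposed as a measure of conditional dependence by Gao et al.\ \cite{Gao}. They verified that it satisfies a list of axioms, including DPI and additivity, and constructed estimators for memoryless systems. Theorem \ref{main} provides a converse for systems with memory, without using additivity. It shows in particular that no two estimable measures on $\Rel$ satisfying DPI can rank a pair of relationships in opposite orders.

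Several parts of the proof have well-known ancestors. The category argument plays the role of the diagonal constructions in \cite{OW,GH}. The minimax over surroundings is in the spirit of the arbitrarily varying channel \cite{BBT}. Step 2 is the reverse Shannon theorem \cite{BSST}, carried out by rejection sampling as in \cite{Harsha}, and Step 3 is random coding. Coding and synchronization for stationary channels were developed in \cite{GOD,Kieffer}, and the approximation of such channels by finite-window ones in \cite{NS}.

It may seem surprising that Theorem \ref{imitate} needs no shared randomness. Without it, simulating entire blocks of a memoryless channel in total variation generally costs more than capacity \cite{Cuff,BDHSW}; see \cite{Haddadpour} for simulation through a noisy channel. The explanation lies in the order of limits. An experiment sees a window of fixed length, and the imitating code is chosen afterwards. A long periodic table then serves as shared randomness, and its phase can be sent at negligible cost. A related phenomenon is known for empirical coordination \cite{CPC}.

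The scope of the result should be kept in mind. As in the theorem of Ornstein and Weiss, uniqueness comes from requiring consistency on a large class. Our constructions use unboundedly many stimulus letters, real-valued responses, and processors that look ahead. We make no uniqueness claim for a fixed finite alphabet or for strictly causal systems. The estimator of $C$ uses independent trials driven by random stimuli of unlimited duration, and we give no rate for it. Within this setting, the two reasons Kinney and Atwal gave for using mutual information also exclude every measure that is not a function of its maximal rate.

\begin{thebibliography}{99}
\small

\bibitem{KA} J.~B. Kinney and G.~S. Atwal, ``Equitability, mutual information, and the maximal information coefficient,'' arXiv:1301.7745, 2013; \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~111, 2014.

\bibitem{Reshef11} D.~N. Reshef et al., ``Detecting novel associations in large data sets,'' \emph{Science}, vol.~334, 2011.

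\bibitem{Ding} A.~A. Ding and Y.~Li, ``Copula correlation: an equitable dependence measure and extension of Pearson's correlation,'' arXiv:1312.7214.

\bibitem{Geenens} G.~Geenens and P.~Lafaye de Micheaux, ``The Hellinger correlation,'' arXiv:1810.10276.

\bibitem{Jiao} J.~Jiao, T.~A. Courtade, K.~Venkat, and T.~Weissman, ``Justification of logarithmic loss via the benefit of side information,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~61, 2015.

\bibitem{Strong} S.~P. Strong, R.~Koberle, R.~R. de Ruyter van Steveninck, and W.~Bialek, ``Entropy and information in neural spike trains,'' \emph{Phys.\ Rev.\ Lett.}, vol.~80, 1998.

\bibitem{OW} D.~Ornstein and B.~Weiss, ``Entropy is the only finitely observable invariant,'' \emph{J.\ Mod.\ Dyn.}, vol.~1, 2007.

\bibitem{GH} Y.~Gutman and M.~Hochman, ``On processes which cannot be distinguished by finitary observation,'' arXiv:math/0608310.

\bibitem{Shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst.\ Tech.\ J.}, vol.~27, 1948.

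\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~48, 2002.

\bibitem{Gray} R.~M. Gray, \emph{Entropy and Information Theory}, 2nd ed. Springer, 2011.

\bibitem{Gao} W.~Gao, S.~Kannan, S.~Oh, and P.~Viswanath, ``Conditional dependence via Shannon capacity: axioms, estimators and applications,'' arXiv:1602.03476.

\bibitem{Fan} K.~Fan, ``Minimax theorems,'' \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~39, 1953.

\bibitem{Kemperman} J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indag.\ Math.}, 1974.

\bibitem{Oxtoby} J.~C. Oxtoby, \emph{Measure and Category}, 2nd ed. Springer, 1980.

\bibitem{Witsenhausen} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J.\ Appl.\ Math.}, vol.~28, 1975.

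\bibitem{Murrell} B.~Murrell, D.~Murrell, and H.~Murrell, ``$R^2$-equitability is satisfiable,'' \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~111, 2014.

\bibitem{Reshef20} Y.~A. Reshef, D.~N. Reshef, P.~C. Sabeti, and M.~Mitzenmacher, ``Equitability, interval estimation, and statistical power,'' arXiv:1505.02212.

\bibitem{BBT} D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann.\ Math.\ Statist.}, vol.~31, 1960.

\bibitem{Harsha} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~56, 2010.

\bibitem{GOD} R.~M. Gray, D.~S. Ornstein, and R.~L. Dobrushin, ``Block synchronization, sliding-block coding, invulnerable sources and zero error codes for discrete noisy channels,'' \emph{Ann.\ Probab.}, vol.~8, 1980.

\bibitem{Kieffer} J.~C. Kieffer, ``Block coding for weakly continuous channels,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~27, 1981.

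\bibitem{NS} D.~L. Neuhoff and P.~C. Shields, ``Channels with almost finite memory,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~25, 1979.

\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' arXiv:1208.4415.

\bibitem{BDHSW} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and A.~Winter, ``Quantum reverse Shannon theorem,'' arXiv:0912.5537.

\bibitem{Haddadpour} F.~Haddadpour, M.~H. Yassaee, S.~Beigi, A.~Gohari, and M.~R. Aref, ``Simulation of a channel with another channel,'' arXiv:1305.5901.

\bibitem{CPC} P.~Cuff, H.~Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~56, 2010.

\end{thebibliography}

\end{document}
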